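# Convolutional Neural Networks Are Complete for Rapid Exact Signal Scanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional Neural Networks can be evaluated exactly on all windows of a signal at little cost per sample. Here the converse is proved for digital signals in every fixed dimension. Any parallel program that solves a sliding window task on periodic signals with $S$ operations per sample can be replaced with a dilated ReLU network of size $S\cdot\operatorname{polylog}(BS)$ that solves the task on all signals, where $B$ is the window radius. Parallel time is preserved up to the same factor. The program may use absolute positions and data-dependent memory access, whereas every layer of the network commutes with translations. Network size therefore characterizes the parallel complexity of scanning up to polylogarithmic factors, while the known general transformation loses a factor equal to the window volume. The main tool is a small deterministic network that derives local coordinate systems from the signal itself. Consequences include exact networks of polylogarithmic size for median filtering and for measuring connected components.

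## I. Introduction

There are two common ways of applying a function to every window of a large signal. The first composes small operations that are identical at all positions, as in a cascade of short filters. The second cuts the signal into overlapping blocks and runs a general algorithm on each block. This algorithm can treat even and odd positions differently, compute Fourier transforms, sort samples or follow pointers. Only its final result has to be independent of the block boundaries, so the second way appears far more powerful.

Convolutional Neural Networks (CNNs) belong to the first kind. Thom and Gritschneder [1] proved that a CNN with pooling layers can be scanned exactly while intermediate results are shared among windows, either through the fragmentation of Giusti *et al.* [2] or through dilated convolutions [3]. They also identified the transformations for which scanning is sound, namely the functions applied in a sliding fashion. This leaves open for which functions scanning is *rapid*. In particular, does a computation become more expensive when weight sharing is imposed on each of its steps?

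Existing results leave a large gap. Universality theorems [4] do not relate network size to the cost of an algorithm. Petersen and Voigtlaender [5] convert a network for one window into a CNN of comparable size, but nothing is shared among windows, so this size is at least the number of relevant samples. Shift-and-stitch, analyzed in an appendix of [1], repeats a block computation for every alignment and likewise pays the window volume. Adaptive polyphase sampling [6] and canonicalization [7] select one alignment from the data. That selection is global and fails on ties, so it does not yield an exact sliding window operator. Simulations of general computation by recurrent CNNs [8] and by transformers [9] rely on a boundary or an encoding that distinguishes positions.

Breaking translation symmetry with the data alone has been studied elsewhere. Krieger's marker lemma [10] and its multidimensional versions [11] give local rules without a useful bound on their cost. String synchronizing sets [12] are constructed by algorithms that can address the string. Algorithms for anonymous rings and Cayley networks [13], [14] work on a finite network and are charged for communication only. A CNN has no addresses and no view of the whole signal, and it pays for every operation at every position.

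This paper contributes (i) a proof that CNN size and depth agree, up to polylogarithmic factors, with the work per sample and the time of general parallel programs (Theorem 2), (ii) a deterministic marker construction of polylogarithmic size that is valid for every signal in every fixed dimension (Theorem 1), and (iii) exact networks of polylogarithmic size for rank-order and connectivity filters, which for the median are exponentially smaller than any single processing chain in the sense of [1]. The construction borrows the ruling sets of Awerbuch *et al.* [15], the halving step of Vishkin's deterministic sampling [16], and memory access through sorting [17].

Section II defines the two computational models, and Sect. III provides basic network operations. Local coordinates are constructed in Sect. IV and used to execute programs in Sect. V. Section VI proves the main theorem and examines its hypothesis. Applications follow in Sect. VII and conclusions in Sect. VIII.

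## II. Prerequisites

This section fixes the notation, introduces the two models to be compared, and lists the standard results used later.

### A. Notation and Scanning Tasks

The dimension $d\geq1$ is fixed, and all implied constants depend on $d$ only. The maximum norm is written $|\cdot|$ and is used for all distances. Let $Q_r:=\{t\in\mathbb Z^d:|t|\le r\}$ and $Q_r(z):=z+Q_r$. The unit vectors are $e_1,\dots,e_d$.

A *signal* is a map $x\colon\mathbb Z^d\to M$ with $M:=\{0,1\}^b$. Its bit planes are $x_1,\dots,x_b$. The map $t\mapsto x(z+t)$ on $Q_r$ is denoted by $\operatorname{Patch}_r(x,z)$. Patches of a given radius $B\ge2$ are called *windows*.

**Definition 1.** A *scanning task* assigns to each window $\pi$ a set $\mathcal T(\pi)\subseteq M$ of permitted outputs. A signal $y$ *solves* the task for $x$ at $z$ if $y(z)\in\mathcal T(\operatorname{Patch}_B(x,z))$.

The case $\mathcal T(\pi)=\{f(\pi)\}$ is the exact evaluation of the operator $\operatorname{Slide}_f$ from [1]. Larger sets express tolerances.

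A *lattice* is a subgroup $\Lambda\subseteq\mathbb Z^d$ of any rank. A patch *respects* $\Lambda$ if it takes equal values at positions congruent modulo $\Lambda$. A lattice is *$s$-dense* if each coset meets $Q_s$. It then has a triangular Hermite basis with diagonal $n_1,\dots,n_d$, and the box $\prod_i\{0,\dots,n_i-1\}$ contains one point of each coset. These $n=n_1\cdots n_d\le(2s+1)^d$ points are the *sites* of $\Lambda$.

### B. Convolutional Neural Networks

**Definition 2.** A *CNN* is a list of feature maps on $\mathbb Z^d$. It begins with $x_1,\dots,x_b$, and each further map has the form
$$y(z)=\sigma\Big(a_0+\sum\nolimits_k a_k\,y_k(z+v_k)\Big).$$
Here the $y_k$ are earlier maps, $|v_k|\le B$, and $\sigma$ is ReLU or the identity. The output consists of $b$ designated maps.

The *size* is the number of maps plus the number of nonzero weights. The *depth* is the length of the longest dependency chain. The *word length* is $\beta$ if all weights and feature values are integers of magnitude below $2^\beta$.

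A CNN is *elementary* if all maps are binary, all weights lie in $\{-1,0,1\}$, each sum over $k$ has at most two terms, and each offset is $0$ or $\pm2^je_i$.

Elementary CNNs thus use sparse $3\times\dots\times3$ kernels, dilations by powers of two, and skip connections. Up to a constant, size equals the number of arithmetic operations per sample. A finite signal can be processed at this cost through circular padding.

### C. Parallel Programs

**Definition 3.** A *program* with $w$ threads per site is run on a lattice $\Lambda$ of finite index and a $\Lambda$-periodic signal $x$. There is a thread named $(a,j)$ for each site $a$ and each $0\le j<w$. Every thread has $T$ one-bit registers. The first registers hold $x(a)$, the thread's name, and the Hermite basis of $\Lambda$. The others are filled by a common list of instructions, each of which uses earlier registers and is of one of three types:

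- (a) A *Boolean operation* combines two registers.
- (b) A *read* fetches a specified register of the thread whose name is stored in specified registers. An invalid name gives zero.
- (c) A *write* sends a specified register to the thread whose name is stored in specified registers. Each thread stores the OR of the bits it receives.

The output at $a$ is held in $b$ designated registers of thread $(a,0)$ and is extended periodically. The *cost* is $S:=wT$. The *depth* is the length of the longest dependency chain of registers.

This model covers the concurrent-read concurrent-write PRAM with $wn$ processors and memory cells. One PRAM step takes a number of instructions polynomial in the word length and the program length, with write conflicts settled bit by bit.

**Definition 4.** Let $c:=(8d)^{d+2}$. A program *solves* a task if it does so at all positions of all $\Lambda$-periodic signals, for every $cB$-dense lattice $\Lambda$. A *block program* is only required to work for $\Lambda=(4B+1)\mathbb Z^d$ and at the positions in $Q_B$.

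A block program scans arbitrary signals by overlap-save with $O(S)$ operations per sample. The first notion additionally requires that the cost per sample stays the same on circular signals smaller than a block. This requirement is examined in Sect. VI-B.

### D. Standard Results

- **(F1)** Hermite bases, integer kernels and lattice membership are computable in polynomial time [18]. Integer programs with a fixed number of variables are solvable in polynomial time [19].
- **(F2)** For a power of two $N$, Batcher's merge exchange sorts $N$ records in $O(\log^2N)$ rounds [20]. Each round has a fixed distance $\delta$ and compares disjoint pairs $(i,i+\delta)$, selected by a bit of $i$. The smaller record is always placed at the lower index.

## III. Basic Operations on Feature Maps

This section provides three operations from which all later networks are built. Throughout, $\ell:=\log_2(2BS)$, where $S\ge b$ is the cost or size under discussion. In Sect. IV one may take $S=b$.

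A string is *short* if it has $\ell^{O(1)}$ bits. A distance is *moderate* if it is at most $B\ell^{O(1)}$. An operation is *cheap* if an elementary CNN of size $\ell^{O(1)}$ performs it.

Sets of positions are stored as binary maps, and strings as several such maps. Since $y\wedge y'=\operatorname{ReLU}(y+y'-1)$ and $\neg y=\operatorname{ReLU}(1-y)$, any polynomial-time computation on short strings, carried out separately at each position, is cheap. A shift by a fixed vector of moderate length is cheap as well.

**Lemma 1.** Let $P$ be a stored set and let $r$ be moderate. Every position $z$ can cheaply obtain

- (a) the number of points in $P\cap Q_r(z)$, and
- (b) a list of $O(\ell)$ offsets $q-z$ with $q\in P\cap Q_r(z)$, such that every offset of this kind is an integer affine combination of the listed ones.

In particular, $z$ can form the OR of a map over $Q_r(z)$ and can pick a point of $P\cap Q_r(z)$ if there is one.

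*Proof.* The answers are computed for boxes with corner $z$, enlarged along one axis at a time. Side length $2r+1$ is reached with $O(\log r)$ doublings and increments. Each step merges the answers for two disjoint boxes, held at $z$ and at $z+v$ for a fixed $v$. A final shift centers the box.

For (a), the two counts are added. For (b), $v$ is added to the offsets in the second list, the lists are concatenated, and each entry that is an integer affine combination of the entries retained before it is deleted. This is a lattice membership test, so (F1) applies.

It remains to bound the length of the list. The differences between the retained entries and the first entry generate a strictly increasing chain of lattices. Their rank rises at most $d$ times. While the rank stays constant, the covolume at least halves in each step. By Hadamard's inequality and integrality of Gram determinants, all covolumes lie between $1$ and $(2r\sqrt d)^d$. The length is therefore $O(\log r)=O(\ell)$. ∎

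The next operation makes nearby positions agree. It is the ruling set procedure of [15], applied to labels that need not be distinct.

**Lemma 2.** Let the points of $P$ carry short labels of $k$ bits, and let $r$ be moderate. A subset $P'\subseteq P$ with the following properties can be computed cheaply:

- (a) Every point of $P$ is within distance $2kr$ of $P'$.
- (b) Points of $P'$ within distance $2r$ of each other have equal labels.

Moreover, the label of each $p\in P'$ can cheaply be made available throughout $Q_r(p)$.

*Proof.* For $j=1,\dots,k$, simultaneously delete all remaining points whose $j$-th bit is one and which have a remaining point with $j$-th bit zero within distance $2r$. A point that causes a deletion survives that round, which gives (a). After round $j$, remaining points within distance $2r$ agree in bit $j$, which gives (b). The bitwise OR of the remaining labels over $Q_r(z)$ distributes them. ∎

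Once a region agrees on a vector, it can be shifted by that vector.

**Lemma 3.** Let $r$ be moderate, and let a binary map $y$ and a field $v\colon\mathbb Z^d\to Q_r$ be stored. A map $y'$ can be computed cheaply such that $y'(z)=y(z+v(z))$ whenever $v$ is constant on $Q_r(z)$.

*Proof.* Write each coordinate of $v(z)$ with a sign and a binary magnitude. This expresses $v(z)$ as a sum of terms $\pm2^je_i$. Process the possible terms $u$ in turn, replacing $y(z)$ with $y(z+u)$ wherever $u$ occurs in $v(z)$. Tracing the result back from $z$ visits only positions that differ from $z$ by a partial sum of $v(z)$. These lie in $Q_r(z)$, so they all make the same decisions as $z$. ∎

## IV. Anchors and Local Coordinate Systems

A CNN can supply coordinates by marking some positions as origins. It cannot always mark few positions, because its feature maps inherit every period of the signal. It is shown here that periodicity is the only obstacle: marked positions can be thinned out until those close to each other differ by a local period.

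### A. Thinning by Witnesses

The idea is as follows. If two nearby candidates have different surroundings, a bit in which the surroundings differ splits the candidates into two groups. Only the smaller group is kept, as in [16]. Lemma 2 keeps these decisions consistent without any global coordination.

**Lemma 4.** Let $B\le\tau=O(B)$. There are a number $I=O(\ell)$, a moderate distance $\rho$, and an elementary CNN of size $b\ell^{O(1)}$ and depth $\ell^{O(1)}$ with the following behavior. Given any signal $x$ and any set $P$, it computes subsets $A_0,\dots,A_{I-1}$ of $P$. For each $i$ and each $p\in A_i$, it also computes a short list of generators of a lattice $L_p$. These satisfy:

- (a) Every point of $P$ is within distance $\rho$ of $\bigcup_iA_i$.
- (b) If $p,q\in A_i$ and $|p-q|\le\tau$, then their lists are equal and $q-p\in L_p$.
- (c) For $p\in A_i$, $\operatorname{Patch}_\tau(x,p)$ respects $L_p$.

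*Proof.* Let $m=O(\ell)$ bound the list length in Lemma 1 for radius $\tau$. Choose $I=O(\log\tau)$ with $2^I>(2I\tau+1)^d$, and put
$$\tau':=(m+1)\tau,\qquad r_i:=(I-i)\tau,\qquad r^*:=I\tau+2\tau'.$$
Lemma 2 is always used with radius $r^*$. Sets $P=P_0\supseteq P_1\supseteq\dots\supseteq P_I$ are constructed so that
$$\#\big(P_i\cap Q_{r_i}(p)\big)\le2^{-i}(2I\tau+1)^d\quad\text{for all }p\in P_i.\tag{1}$$
This is trivial for $i=0$, and for $i=I$ it forces $P_I=\emptyset$. Iteration $i<I$ has three steps.

*Step 1: Proposing periods.* Each $p\in P_i$ computes the list $U_p$ of Lemma 1 for $P_i\cap Q_\tau(p)$. Let $L_p$ be the lattice generated by $U_p$. It contains $q-p$ for all $q\in P_i\cap Q_\tau(p)$. Lemma 2, with the lists as labels, yields $P'\subseteq P_i$.

*Step 2: Testing them.* Lemma 3 is applied with radius $\tau$ to each bit plane and each entry of the distributed lists. For all $p\in P'$ and $u\in U_p$, this provides $x(z+u)$ at every $z\in Q_{\tau'}(p)$. Let $A_i$ consist of those $p\in P'$ for which
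$$x(z)=x(z+u)\quad\text{for all }z\in Q_{\tau'}(p)\text{ and }u\in U_p.\tag{2}$$
Every other $p\in P'$ uses Lemma 1 to pick a *witness* $(t,j)$. This means that $t\in Q_{\tau'}$ and $x_j(p+t)\neq x_j(p+u+t)$ for some $u\in U_p$.

*Step 3: Keeping the minority.* Lemma 2, with the witnesses as labels, yields $P''\subseteq P'\setminus A_i$. Lemma 3 with radius $\tau'$, followed by selection of a bit plane, gives a binary map $\chi$. For each $p\in P''$ with witness $(t,j)$ it satisfies
$$\chi(q)=x_j(q+t)\quad\text{for all }q\in Q_{r_i}(p),$$
because $r_i+\tau'\le r^*$. Each $p\in P''$ determines a least frequent value $\sigma_p$ of $\chi$ on $P_i\cap Q_{r_i}(p)$. Lemma 2, with the labels $\sigma_p$, yields $P'''\subseteq P''$. Now set
$$P_{i+1}:=\{q\in P_i:\ \chi(q)=\sigma_p\text{ for some }p\in P'''\cap Q_\tau(q)\}.$$

To verify (1), let $q\in P_{i+1}$ and $q'\in P_{i+1}\cap Q_{r_{i+1}}(q)$, with associated points $p,p'\in P'''$. Then $|q'-p|\le r_i$ and $|p'-p|\le r_i+\tau\le2r^*$. Hence $\chi(q')=\sigma_{p'}=\sigma_p$. All such $q'$ therefore belong to the minority in $P_i\cap Q_{r_i}(p)$, and (1) follows for $i+1$.

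(a) Let $p\in P'''$, and let $u\in U_p$ belong to its witness. Both $p$ and $p+u$ lie in $P_i\cap Q_\tau(p)$. Since $r_i\ge\tau$, it follows that $\chi(p)\ne\chi(p+u)$, so one of the two points lies in $P_{i+1}$. Three applications of Lemma 2(a) now show that every point of $P_i$ is within a moderate distance of $A_i\cup P_{i+1}$. Adding these $I$ distances gives $\rho$.

(b) This follows from Step 1, since $A_i\subseteq P'$.

(c) Let $z,z'\in Q_\tau(p)$ with $z'-z=\sum_\nu a_\nu u_\nu$, where $a_\nu\in\mathbb Z$ and the $u_\nu$ are the entries of $U_p$. Follow $z+\sum_\nu\lfloor\theta a_\nu\rfloor u_\nu$ as $\theta$ runs from $0$ to $1$, performing simultaneous jumps one after another. This is a path from $z$ to $z'$ with steps $\pm u_\nu$. It stays within distance $m\tau$ of the segment between its endpoints, and hence within $Q_{\tau'}(p)$. By (2), $x$ is constant along the path.

Each iteration uses $O(mb)$ cheap operations. The bit planes are processed in parallel, and selections among them use binary trees. This gives the bounds on size and depth. ∎

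### B. Completion of a Period Lattice

The lattice $L_p$ may have low rank or very long generators, whereas a program needs a dense lattice. The next result keeps the short periods, discards the long ones, and adds artificial periods in the missing directions. Let
$$H:=5dB,\qquad h_k:=(8d)^kH,\qquad s_k:=dh_k.$$
Then $8s_k=h_{k+1}$, and $B\le s_k\le cB$ for $0\le k\le d$.

**Lemma 5.** From generators of a lattice $L$ one can compute in polynomial time a radius $s\in\{s_0,\dots,s_d\}$, an $s$-dense lattice $\Lambda$, and a polynomial-time map $\varphi\colon\mathbb Z^d\to\mathbb Z^d$ such that:

- (a) $\varphi(t)=t$ for $t\in Q_{2B}$.
- (b) If $t-t'\in\Lambda$, then $\varphi(t)-\varphi(t')\in L$.
- (c) If $u\in L\cap Q_{8s}$, then $u\in\Lambda$ and $\varphi(t+u)=\varphi(t)+u$ for all $t$.
- (d) $\varphi(t)-t\in H\mathbb Z^d\cap Q_{3ds}$ for $t\in Q_{2s}$.

*Proof.* Let $V_k$ be the real span of $L\cap Q_{h_k}$. The chain $V_0\subseteq\dots\subseteq V_{d+1}$ cannot be strictly increasing. Take the first $k\le d$ with $V_k=V_{k+1}=:V$, and put $s:=s_k$.

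Choose a basis of $V$ from $L\cap Q_{h_k}$, and select $\dim V$ coordinates for which the corresponding minor has the largest magnitude. Let $J$ be the set of the other coordinates. By Cramer's rule, each coordinate in $J$ is, on $V$, a combination of the selected coordinates with coefficients in $[-1,1]$. The projection $\eta$ onto the span of $\{e_j:j\in J\}$ with kernel $V$ therefore satisfies $|\eta(t)|\le d|t|$. Define
$$\Lambda:=(L\cap V)+\sum_{j\in J}\mathbb ZHe_j,\qquad\varphi(t):=t-H\operatorname{round}\big(\eta(t)/H\big),$$
where $\operatorname{round}$ applies $\alpha\mapsto\lfloor\alpha+\frac12\rfloor$ to each coordinate.

The lattice $\Lambda$ contains $d$ independent vectors of length at most $h_k$. Rounding the coefficients of any point with respect to these vectors shows that $\Lambda$ is $s$-dense.

Claim (a) holds because $|\eta(t)|\le2dB<H/2$ on $Q_{2B}$. For (b), write $t-t'=v+Ha$ with $v\in L\cap V$ and an integer vector $a$ supported on $J$. Then $\eta(t)-\eta(t')=Ha$, and so $\varphi(t)-\varphi(t')=v$. Claim (c) follows from $L\cap Q_{8s}\subseteq V_{k+1}=V$. Claim (d) follows from $|\varphi(t)-t|\le2ds+H/2\le3ds$.

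A basis of each $V_k$ is found by repeatedly searching $L\cap Q_{h_k}$ for a vector outside the current span. Each search consists of at most $d$ integer programs in at most $d$ variables. The lattice $L\cap V$ is obtained from an integer kernel. Hence (F1) gives polynomial time. ∎

### C. Construction of Anchors

The two lemmas combine into the main result of this section.

**Theorem 1.** An elementary CNN of size $b\ell^{O(1)}$ and depth $\ell^{O(1)}$ computes, from any signal $x$, a fixed number $K=\ell^{O(1)}$ of *classes*. Each class has a fixed radius $s$ with $B\le s\le cB$. It consists of a set $A$ of *anchors*, a signal $\bar x$, and the Hermite basis of an $s$-dense lattice $\Lambda_p$ at each $p\in A$. The following holds:

- (a) Every position is within distance $B$ of an anchor of some class.
- (b) For $p\in A$, the signals $\bar x$ and $x$ agree on $Q_{2B}(p)$, and $\operatorname{Patch}_{2s}(\bar x,p)$ respects $\Lambda_p$.
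- (c) If $p,q\in A$ and $|p-q|\le8s$, then $\Lambda_p=\Lambda_q$, $q-p\in\Lambda_p$, and $\operatorname{Patch}_{2s}(\bar x,p)=\operatorname{Patch}_{2s}(\bar x,q)$.

*Proof.* Put $\tau:=13ds_d$ and start with $P=\mathbb Z^d$. In each round, Lemma 4 is applied to $P$, and all positions within distance $B$ of a selected point are then removed from $P$.

As long as a position $z$ belongs to $P$, each round selects a point in $Q_\rho(z)$. Points selected in different rounds are more than $B$ apart, and $Q_\rho(z)$ contains at most $(2\rho/B+1)^d=\ell^{O(1)}$ such points. After this many rounds $P$ is empty, which gives (a).

Each selected point $p$ applies Lemma 5 to its list, which defines $\Lambda_p$. Each set $A_i$ of each round is split into $d+1$ classes according to the resulting radius.

Fix one class $A$ with radius $s$. Since $8s\le\tau$, Lemma 4(b) shows that anchors $p,q\in A$ with $|p-q|\le8s$ have the same $L$, $\Lambda$ and $\varphi$. It also gives $q-p\in L\cap Q_{8s}$, so $q-p\in\Lambda$ by Lemma 5(c). Define
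$$\bar x(p+t):=x(p+\varphi(t))\quad\text{for }p\in A,\ t\in Q_{2s},$$
and let $\bar x$ vanish elsewhere. This is well-defined: if $p+t=q+t'$, then $|p-q|\le4s$, and Lemma 5(c) gives $q+\varphi(t')=p+\varphi(t)$.

By Lemma 5(d), $|\varphi(t)|\le5ds$ on $Q_{2s}$. Thus both $p+\varphi(t)$ and $q+\varphi(t)$ lie in $Q_\tau(p)$ whenever $|p-q|\le8s$. On this cube $x$ respects $L$ by Lemma 4(c). Claim (b) now follows from Lemma 5(a) and (b). The equality of patches in (c) follows from $q-p\in L$.

To compute $\bar x$, a position picks an anchor within distance $2s$ and obtains its list by a bitwise OR over these anchors. It then selects one of the $O(1)$ fixed shifts of $x$ allowed by Lemma 5(d). The bounds on size and depth follow. ∎

## V. Execution of Programs Around Anchors

This section shows how one class of anchors runs a program. Each site of the program is stored redundantly at all nearby positions of its coset. This redundancy keeps the region of valid data from shrinking during the computation.

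Fix a class with radius $s$. For $p\in A$, Theorem 1(b) gives a unique $\Lambda_p$-periodic signal $x^p$ with $x^p(t)=\bar x(p+t)$ on $Q_{2s}$. By Theorem 1(c), anchors within distance $8s$ have the same pair $(\Lambda_p,x^p)$.

**Definition 5.** A *variable* $g$ assigns a $\Lambda$-periodic binary map to each pair consisting of an $s$-dense lattice $\Lambda$ and a $\Lambda$-periodic signal. The map assigned to $(\Lambda_p,x^p)$ is written $g_p$. A feature map $y$ *represents* $g$ if
$$y(p+t)=g_p(t)\quad\text{for all }p\in A\text{ and }t\in Q_{2s}.$$

For fixed $j$, each register of the threads $(a,j)$ is a variable.

Two cheap preparations are made. First, the basis of $\Lambda_p$ is distributed over $Q_{4s}(p)$ by a bitwise OR, which is consistent by Theorem 1(c). Second, each position $z$ within distance $2s$ of $A$ picks such an anchor $p(z)$ and stores $t(z):=z-p(z)$.

Any other anchor $q$ within distance $2s$ of $z$ satisfies $g_q=g_{p(z)}$ and $z-q\equiv t(z)$ modulo their common lattice. Consequently, $y$ represents $g$ as soon as
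$$y(z)=g_{p(z)}(t(z))\quad\text{for all }z\text{ within distance }2s\text{ of }A.\tag{3}$$

The initial registers are now available. The sample is represented by $\bar x$, the basis has been distributed, and the site is obtained by reducing $t(z)$ modulo the lattice. Boolean instructions are executed pointwise. Only communication between threads remains.

**Lemma 6.** Let $h(\Lambda)\in\mathbb Z^d$ be cheaply computable from the Hermite basis of $\Lambda$. From a representation of $g$, a representation of the translated variable $t\mapsto g_p(t+h(\Lambda_p))$ can be computed cheaply.

*Proof.* Since $\Lambda_p$ is $s$-dense, for every $\varepsilon\in\{-1,1\}^d$ there is a vector $v_\varepsilon\in Q_s(-s\varepsilon)$ congruent to $h(\Lambda_p)$. One is computed from the basis with (F1), so $v_\varepsilon$ is constant on $Q_{4s}(p)$. Positions without a basis use the zero vector. If $y$ represents $g$, then Lemma 3 with radius $2s$ provides $y(z+v_\varepsilon)$ throughout $Q_{2s}(p)$.

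Position $z$ chooses $\varepsilon$ with $\varepsilon_it(z)_i\in[0,2s]$ for all $i$. As $\varepsilon_i(v_\varepsilon)_i\in[-2s,0]$, it follows that $t(z)+v_\varepsilon\in Q_{2s}$. Therefore
$$y(z+v_\varepsilon)=g_{p(z)}(t(z)+v_\varepsilon)=g_{p(z)}\big(t(z)+h(\Lambda_{p(z)})\big),$$
and (3) completes the proof. ∎

Translations suffice for sorting, and sorting suffices for arbitrary memory access [17].

**Lemma 7.** A read or write instruction can be executed on represented registers by an elementary CNN of size $w\ell^{O(1)}$ and depth $\ell^{O(1)}$.

*Proof.* Number the sites in mixed radix by $a\mapsto a_1+n_1a_2+n_1n_2a_3+\dots$. If the numbers of two sites differ by $\delta\ge0$, then the sites differ by
$$\hat\delta+\sum_{i<d}\gamma_i(e_{i+1}-n_ie_i),$$
where $\hat\delta$ is the digit vector of $\delta$ and the $\gamma_i\in\{0,1\}$ are carries. Hence $2^{d-1}$ applications of Lemma 6 and a local choice let each site read a bit from the site whose number is larger by a fixed amount, if that site exists. Negating the vectors does the same for smaller numbers.

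Give each thread two slots, and number the $2wn$ slots site by site. For fixed $\delta\in\mathbb Z$, the slot $\delta$ places after slot $j$ of a site is slot $(j+\delta)\bmod2w$ of the site $\lfloor(j+\delta)/(2w)\rfloor$ places later. All slots can therefore read a short record at distance $\delta$ with size $w\ell^{O(1)}$ and depth $\ell^{O(1)}$.

It follows that short records can be sorted within the same bounds. For this, (F2) is used with the least power of two $N\ge2w(2s+1)^d$. Comparisons that involve nonexistent slots are skipped, which has the same effect as filling these slots with $+\infty$.

Now suppose that each slot holds a short key and a bit. Each slot can obtain the OR of all bits with its key as follows. The records are tagged with their slot numbers and sorted by key. For $\delta=1,2,4,\dots,N/2$, each record takes the OR of its bit with the bits of the records at distance $\pm\delta$ that have the same key. Equal keys are contiguous, so this spreads every bit to all records with its key. Sorting by the tags returns the records to their slots.

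Finally, each thread uses its own name as the key of its first slot and the stored name as the key of its second slot. For a read, the first slot carries the register, the second carries zero, and the result is taken from the second. For a write, the two slots exchange these roles. All intermediate bits are variables, so Lemma 6 applies at every stage. ∎

## VI. Computational Complexity Analysis

The main theorem is now obtained by adding up the costs. Afterwards, its hypothesis on periodic signals is discussed.

### A. Equivalence of Networks and Programs

**Theorem 2.** Consider any scanning task of radius $B$, and let $\ell=\log_2(2BS)$.

- (a) If a program of cost $S$ and depth $\Delta$ solves the task, then an elementary CNN of size $S\ell^{O(1)}$ and depth $\Delta\ell^{O(1)}$ solves it at every position of every signal.
- (b) If a CNN of size $S$, depth $\Delta$ and word length $\beta$ solves the task, then so does a program of cost $S(\beta\ell)^{O(1)}$ and depth $\Delta(\beta\ell)^{O(1)}$.

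*Proof.* (a) The network computes the $K$ classes of Theorem 1 and runs the program for each of them in parallel, as described in Sect. V. Each position $z$ takes its output from the first class that has an anchor $p$ within distance $B$.

With $t:=z-p$, this value is the program's output at $t$ on the input $(\Lambda_p,x^p)$. Since $\Lambda_p$ is $cB$-dense, the value is permitted for $\operatorname{Patch}_B(x^p,t)$. Since $Q_B(t)\subseteq Q_{2B}$, Theorem 1(b) shows that this window equals $\operatorname{Patch}_B(x,z)$. The output is therefore correct.

The size is at most $b\ell^{O(1)}+KTw\ell^{O(1)}=S\ell^{O(1)}$. The anchors, the final selection, and each instruction along a dependency chain contribute depth $\ell^{O(1)}$.

(b) On a $\Lambda$-periodic signal, all feature maps are $\Lambda$-periodic. One thread per site $a$ evaluates them. For each nonzero weight with offset $v$, it computes the site congruent to $a+v$, reads the required value, and multiplies. Sums are formed with balanced trees. This takes $(\beta\ell)^{O(1)}$ instructions per weight and depth $(\beta\ell)^{O(1)}$ per layer. ∎

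In particular, a family of tasks has programs of polylogarithmic cost if and only if it has elementary CNNs of polylogarithmic size. If a task has tolerances, the output of a program may depend on the choice of origin, for example through rounding. The resulting CNN meets the same tolerances and commutes exactly with translations.

### B. Programs for a Single Block Size

Many algorithms are specified only for full blocks. A window $\pi$ is said to have *period* $u\neq0$ if $\pi(t)=\pi(t+u)$ whenever both positions lie in $Q_B$.

**Corollary 1.** Suppose a task has a block program of cost $S$ and depth $\Delta$, and let $h\in\{0,\dots,B\}$. Then an elementary CNN of size
$$S\Big(\frac B{h+1}\Big)^d\ell^{O(1)}$$
and depth $\Delta\ell^{O(1)}$ solves the task at every position whose window has no period of length at most $h$.

*Proof.* Relax the task by permitting every output on windows with such a period. If $\Lambda$ contains a nonzero vector of length at most $h$, then any output solves the relaxed task. Otherwise the points of $\{0,\dots,h\}^d$ are pairwise incongruent, so $n\ge(h+1)^d$.

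Cover $Q_{cB}$ with $O(1)$ translates of $Q_B$. Running the block program once for each translate takes $O(wB^d)$ threads in total, that is $O(w(B/(h+1))^d)$ threads per site. Each thread first reads its input sample, and thread names are converted with $\ell^{O(1)}$ operations per instruction. Finally, each site finds a congruent point in $Q_{cB}$ with (F1) and reads its output. Theorem 2(a) applies to this program. ∎

For $h=0$ there are no exceptions, and the overhead is that of shift-and-stitch. For $h=B$ the overhead is polylogarithmic. A given period then imposes at least $(B+1)^d$ independent equations on a window, so the fraction of exceptional windows is at most $(2B+1)^d\,2^{-(B+1)^d}$.

Under a standard assumption, these exceptions cannot be removed at polylogarithmic overhead.

**Proposition 1.** Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are tasks with block programs of polylogarithmic cost that have no CNNs of polylogarithmic size and word length.

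*Proof.* Let $B=2^b$, and read each sample as the code of a Boolean formula, which has at most $b$ variables. The task is to decide whether the window is constant and its formula is satisfiable.

Every window centered in $Q_B$ contains the origin. A block program can therefore try all assignments for $x(0)$ in separate threads. It tests constancy by marking the samples that differ from $x(0)$ and forming an OR over each window by doubling. The cost is polynomial in $b$.

On constant signals, a CNN reduces to an ordinary network of the same size. If its size and word length were polynomial in $b$, satisfiability would have circuits of polynomial size. ∎

### C. Discussion

Theorem 2(b) shows that efficiency on all periodic signals is necessary for a small CNN, and Theorem 2(a) shows that it is sufficient. It is also essential that the threads share their instructions. An elementary CNN of size $S$ is described by $O(S\ell)$ bits, so a small one cannot store an arbitrary long filter.

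The finite sample alphabet is used in the choice of witnesses. On the real-valued ramp $x(z)=z_1$, every feature of a ReLU network is piecewise affine in $z_1$ with finitely many pieces. Binary features are then eventually constant, and Theorem 1 fails for such signals.

The exponents have not been optimized, and the proof gives $K=O(\ell^{4d+1})$. The results concern asymptotic representational power. No claim is made about practical running times or about finding these networks by training.

## VII. Applications to Signal and Image Filtering

This section applies Theorem 2 to two classical filters whose fast algorithms rely on data-dependent memory access. The outcome is then compared with the processing chains of [1].

### A. Rank-Order Filters

The following result of Barvinok and Pommersheim [21, Theorem 4.4 and Sect. 5] is needed. For a rational polytope $\Pi$ in fixed dimension, one can compute in polynomial time a formula for the number of integer points in $\Pi+\alpha$ that is valid for all rational $\alpha$. The formula is a rational linear combination of products of at most $d$ factors $\lfloor\lambda(\alpha)\rfloor$, where each $\lambda$ is a rational affine function.

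**Corollary 2.** The median filter on $b$-bit integer samples, and any other rank-order filter with window $Q_B$, is computed exactly on all signals by an elementary CNN of size polynomial in $b$ and $\log B$.

*Proof.* A program of such cost is constructed. Site $a'$ occurs in the window around site $a$ with multiplicity
$$W(a,a')=\#\big(\Lambda\cap Q_B(a-a')\big).$$
In the coordinates of a basis of $\Lambda$, this counts the integer points in a translate of a fixed parallelepiped. Writing square brackets for indicators and braces for fractional parts, each factor in the cited formula has the form
$$\lfloor\mu(a)-\mu'(a')\rfloor=\lfloor\mu(a)\rfloor-\lfloor\mu'(a')\rfloor-\big[\{\mu(a)\}<\{\mu'(a')\}\big].$$
After scaling by a common denominator, the fractional parts are short integers. Any comparison of nonnegative integers satisfies
$$[\xi<\xi']=\sum\nolimits_i[\xi_i=0]\,[\xi'_i=1]\,[\xi\text{ and }\xi'\text{ agree above bit }i].$$

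Let each site hold a threshold $\theta(a)$. The number of window samples below it is $\sum_{a'}W(a,a')[x(a')<\theta(a)]$. Since $d$ is fixed, the two identities expand this into polynomially many terms
$$g(a)\sum\nolimits_{a'}g'(a')\,[\kappa(a)=\kappa'(a')],$$
whose coefficients $g,g'$ and keys $\kappa,\kappa'$ are computed locally. Each term is evaluated for all sites at once by sorting the keys and summing within runs of equal keys. Binary search over $\theta(a)$ takes $b$ rounds and finds the sample of the required rank. Theorem 2(a) completes the proof. ∎

The direct constructions are exponentially larger. Sorting each window takes size at least $B^d$, and a sliding histogram takes $2^b$ channels.

### B. Connected Components

**Corollary 3.** An elementary CNN of size polynomial in $\log B$ computes, for every foreground pixel of every binary image, the minimum of $B$ and the number of pixels in its connected component.

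*Proof.* The value depends only on the window of radius $B$, so this is a scanning task. For a $\Lambda$-periodic image, form the multigraph of foreground sites and label each oriented edge with its step $\pm e_i$. A rooted spanning forest, its tree sizes, and the sums of labels along the paths from the roots can be computed on a PRAM with $O(n)$ processors in $O(\log n)$ time [22].

Suppose the label of some edge differs from the difference of the sums at its endpoints. This edge closes a cycle with nonzero total displacement, so the corresponding components of the image are infinite. If a component of the multigraph has no such edge, each corresponding component of the image is a copy of it. This gives a program of polylogarithmic cost, and Theorem 2(a) applies. ∎

### C. Comparison with a Single Processing Chain

Let $d=1$. Layer $j$ of a processing chain [1] applies an arbitrary function to all runs of $c_j$ consecutive samples. It then applies an arbitrary function to disjoint blocks of $k_j$ samples.

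**Proposition 2.** Let $2^b\ge2B+3$. If a processing chain computes the median of $2B+1$ samples, and every sample in each layer has at most $m$ bits over all channels, then $m\sum_j(c_j+k_j)\ge B$.

*Proof.* Feed in the window from left to right, and evaluate each function as soon as its arguments are known. After $B$ samples, fewer than $c_j+k_j$ known values are still needed by layer $j$. These values and the remaining samples determine the output.

Let the first $B$ samples be $2i+\varepsilon_i$ for $i=1,\dots,B$, with arbitrary bits $\varepsilon_i$. If the remaining samples are $B+1-i$ zeros and $i$ copies of $2B+2$, then the median is $2i+\varepsilon_i$. The retained values hence determine all $B$ bits. ∎

A dilated convolution is the scan of a chain that subsamples and then convolves. For $b=\lceil\log_2(2B+3)\rceil$, Corollary 2 and Proposition 2 thus show that composing such scans is exponentially more efficient than using a single one.

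## VIII. Conclusions

CNNs were known to be a class of functions that can be scanned rapidly and exactly. This paper has shown that, for digital signals and up to polylogarithmic factors, they contain every function that a parallel program scans rapidly on circular signals. Absolute positions, block structure and data-dependent memory access can all be recovered inside a network whose layers share their weights. Periodic signals are the only obstacle, and their cost is accounted for exactly in the characterization. The smallest possible overhead and a corresponding theory for exact real-valued signals remain open.
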